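# Online Decision Making with Inexact Local Solves at the Feasibility Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online decision making problem (ODMP) of Chen, Günlük, Lodi and Wang when each of the \(T\) decisions is the answer to one call of an inexact local optimization oracle. Goal violation \(O(\sqrt T)\) is known to be achievable if the oracle's multiplicative tolerance is below the feasibility slack by a constant, and linear violation can be forced if it is above. We determine what happens as the difference \(\varepsilon\ge0\) between slack and tolerance vanishes. We assume a known horizon, a fixed dimension \(m\ge2\), a fixed normalized slack of at most \(1/4\), and an additive tolerance of at most \(1/2\).

At \(\varepsilon=0\), the least achievable violation \(F\) depends on the smoothness of the norm. It is \(\Theta(\log T)\) for \(\ell_2\), \(\Theta(T^{1-q/2})\) for \(\ell_q\) with \(1\le q<2\), and \(\Theta(\sqrt T)\) for \(\ell_\infty\). Under random arrival order, against a benchmark that discounts the unavoidable linear loss, the optimal regret at \(\varepsilon=0\) with violation \(F\ll V\ll\sqrt T\) is \(\Theta(T/V)\). Exact feasibility is impossible if \(\varepsilon T\ll F\), and costs regret \(\Theta(\sqrt{T/\varepsilon}+F/\varepsilon)\) if \(\varepsilon T\gg F\). The lower bounds allow randomized algorithms, and the matching violation bounds hold deterministically.

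## 1 Introduction

In the ODMP of [6], a decision maker chooses one point from each of \(T\) compact, possibly nonconvex sets that arrive in sequence. With auxiliary variables projected out, the offline problem is

\[
\max\Big\{\sum_{t=1}^T r_t:\ (r_t,y_t)\in\Omega_t\ \text{ for all } t,\quad \sum_{t=1}^T y_t\in T\Psi\Big\},\tag{1}
\]

where \(\Psi\subseteq\mathbb R^m\) is a closed convex goal set. Fix a norm \(\|\cdot\|\) with unit ball \(B\) and dual norm \(\|\cdot\|_*\). Online decisions \((\hat r_t,\hat y_t)\) are judged by two metrics:

(i) \(\mathrm{Reward}=\sum_t\hat r_t\);

(ii) \(\mathrm{GoalVio}=\mathrm{dist}(\sum_t\hat y_t,T\Psi)\), measured in \(\|\cdot\|\).

The algorithm of [6] maximizes \(r-p_t^\top y\) over \(\Omega_t\) at a learned price \(p_t\). Its analysis assumes that each \(\mathrm{conv}(\Omega_t)\) has a point whose impact lies at depth \(\underline d>0\) inside \(\Psi\). That paper closes by asking what survives if the local problems are solved only to a tolerance.

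A revised version [7] models the tolerance by an oracle that returns \((\hat r_t,\hat y_t)\in\Omega_t\) with

\[
\hat r_t-p_t^\top\hat y_t\ \ge\ \max_{(r,y)\in\Omega_t}\{r-p_t^\top y\}-\delta_+-\delta\|p_t\|_*.\tag{2}
\]

Put \(\varepsilon=\underline d-\delta\). For \(\varepsilon=\Omega(1)\), [7] obtains violation \(O(\sqrt T)\) and reward loss \(\delta_+T+O(\delta T+\sqrt T)\). For fixed \(\varepsilon<0\), it shows that linear violation can be forced. These results leave open the threshold \(\varepsilon=0\) and the range \(0<\varepsilon=o(1)\). We prove lower bounds there and give an algorithm that meets them.

### 1.1 Practical Motivation: Stopping Local Solves Early

When the local problems are integer programs, one would like to use the loosest tolerance that still meets the goal. In fairness applications there may be no void decision, and the strongly feasible point may be fractional and unknown. The decision maker must then act on what the solver returns. Our results say how close the tolerance may come to the slack, and at what cost.

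### 1.2 Main Contributions

Our lower bounds assume \(\underline d\le1/4\) and \(\delta_+\le1/2\), in the normalization of Section 2. In this summary, the norm, \(m\ge2\) and \(\underline d\) are fixed, and \(\underline d/2\le\delta\le\underline d\). Regret is measured against the best solution with margin \(\delta\), less \(\delta_+T\).

- **A violation floor.** Let \(\rho\) be the modulus of smoothness of the norm. At \(\varepsilon=0\), every algorithm can be forced to have violation \(\Omega(\log T+T\rho(T^{-1/2}))\), even when all local sets are equal (Theorem 2).
- **A tradeoff above the floor.** Expected violation \(V\ll\sqrt T\) forces regret \(\Omega(T/(1+V+\sqrt{\varepsilon T}))\) (Theorem 3).
- **A matching algorithm.** An algorithm that knows \(T\), \(\delta\) and \(\underline d\) attains both bounds up to constants whenever \(\rho(\tau)=\Theta(\tau^q)\) (Corollary 7). For any other norm it attains the floor within a factor \(O(\log T)\). For every norm it can achieve violation and regret \(O(\sqrt T)\), uniformly down to \(\varepsilon=0\).

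The following table lists the resulting optimal orders.

| Norm | Least violation \(F\) at \(\varepsilon=0\) | Least regret with zero violation, for \(\varepsilon T\gg F\) |
|---|---|---|
| \(\ell_q\), \(2\le q<\infty\) | \(\log T\) | \(\sqrt{T/\varepsilon}+(\log T)/\varepsilon\) |
| \(\ell_q\), \(1<q<2\) | \(T^{1-q/2}\) | \(\sqrt{T/\varepsilon}+T^{1-q/2}/\varepsilon\) |
| polyhedral, including \(\ell_1\) and \(\ell_\infty\) | \(\sqrt T\) | \(\sqrt T/\varepsilon\) |

### 1.3 Related Work

The closest works are [6, 7], which build on the dual methods of [2, 4]. The algorithm of [7] needs neither the horizon nor the tolerances, an advantage that ours does not share. Tightening constraints to remove violation appears in [12]. Nonlinear potentials are used in [14] to avoid Slater's condition in constrained online convex optimization.

Curvature is known to speed up online learning. Huang et al. [9] prove logarithmic upper and lower bounds for curved decision sets, the latter by a Bayesian argument. Tsuchiya and Ito [15] obtain intermediate exponents for uniformly convex sets. Our floor reduces to a gap in Jensen's inequality of the kind studied in [1]. The additional step is to realize this gap with one fixed local set and an oracle that satisfies (2) relative to that whole set. Our upper bound assumes no curvature of \(\Psi\) or \(\Omega_t\). It takes its curvature from the error term \(\delta\|p\|_*\).

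Theorem 3 adapts the use of rare marginal items in multi-secretary lower bounds (see [3, 10]). The algorithm separates the direction of the price from its magnitude, as in [8]. Its stepsizes combine ideas from [5] and [13].

## 2 The Inexact Oracle Model

### 2.1 Basic Assumptions and the Benchmark

We use the assumptions of [7], with rewards and impacts rescaled.

**A1.** The sets \(\Omega_t\subset[0,1]\times\mathbb R^m\) are compact. The goal set is \(\Psi=Q+C\), with \(Q\) compact and convex and \(C\) a closed convex cone. We write \(C^\circ\) for the polar cone.

**A2.** For some \(\underline d\in(0,1]\) and every \(t\):

- (a) \(\|y-v\|\le1\) for all \((r,y)\in\Omega_t\) and \(v\in Q\);
- (b) some \((\tilde r_t,\tilde y_t)\in\mathrm{conv}(\Omega_t)\) satisfies \(\tilde y_t+\underline dB\subseteq\Psi\).

**A3.** At step \(t\), the algorithm submits one price \(p_t\in C^\circ\) and implements the answer. The answer satisfies (2), where \(0\le\delta_+\le1\) and \(0<\delta\le\underline d\).

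The algorithm knows \(Q,C,T\) and the parameters. The local sets are fixed in advance and arrive in uniformly random order. The oracle may depend on the instance, the history and its own randomness, but not on the order of future arrivals.

For \(0\le s\le\underline d\), let \(\Psi_s=\{y:y+sB\subseteq\Psi\}\). Let \(z(s)\) be the value of (1) with \(\Omega_t\) replaced by \(\mathrm{conv}(\Omega_t)\) and \(\Psi\) by \(\Psi_s\). Thus \(z(0)\) is the benchmark \(z^R\) of [6]. We define

\[
\mathrm{Regret}=z(\delta)-\delta_+T-\mathbb E[\mathrm{Reward}].
\]

Mixing solutions shows that \(z\) is concave. It takes values in \([0,T]\), so

\[
z(\delta)\ge(1-\delta/\underline d)z^R,\qquad z(\delta+\theta)\ge z(\delta)-\theta T/\varepsilon\quad(0\le\theta\le\varepsilon),\tag{3}
\]

where \(0/0=0\). In particular, regret \(O(\sqrt T)\) implies a reward guarantee of the form given in [7].

All our instances use the following *masking* construction. Take compact base sets \(Z_t\) with rewards in \([0,1-\delta_+]\). Take a compact set \(E\) such that \(p^\top\zeta\ge0\) for all \(p\in C^\circ\) and \(\zeta\in E\). Define

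\[
\Omega_t=\{(r+\delta_+,y):(r,y)\in Z_t\}\ \cup\ \{(r,y+\delta\zeta):(r,y)\in Z_t,\ \zeta\in E\}.\tag{4}
\]

At price \(p\), the oracle finds a maximizer \((r,y)\) over \(Z_t\). It returns \((r,y+\delta\zeta)\) for some \(\zeta\in E\) with \(p^\top\zeta\le\|p\|_*\). The maximum over \(\Omega_t\) exceeds that over \(Z_t\) by exactly \(\delta_+\), so (2) holds. Moreover, \(z(\delta)-\delta_+T\) is at least the reward of any base solution with average impact in \(\Psi_\delta\).

In the next two examples, \(m=1\), \(Q=\{\underline d\}\), \(C=\mathbb R_-\), \(E=\{1\}\) and \(\delta_+=0\).

**Example 1** (The margin is necessary). Let \(Z_t=\{(0,0),(1,\underline d)\}\). Then \(z^R=T\), whereas every algorithm has \(\mathrm{Reward}\le(1-\delta/\underline d)T+\mathrm{GoalVio}/\underline d\). With sublinear violation, the factor \(1-\delta/\underline d\) in (3) therefore cannot be beaten.

**Example 2** (Gradient descent at the threshold). Let \(\varepsilon=0\) and \(Z_t=\{(0,0),(1/2,\gamma)\}\), where \(\gamma=T^{-1/4}/3\). With stepsizes \(1/\sqrt t\), the prices of [6] never exceed \(2\gamma\sqrt T\). Hence \(p_t\gamma<1/2\) throughout, the second point is always chosen, and \(\mathrm{GoalVio}=T^{3/4}/3\).

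### 2.2 Smoothness of the Norm

The modulus of smoothness is

\[
\rho(\tau)=\max\big\{\tfrac12(\|x+z\|+\|x-z\|)-1:\ \|x\|=1,\ \|z\|\le\tau\big\}\le\tau.
\]

We say that the norm has *exponent* \(q\) if \(\rho(\tau)=\Theta(\tau^q)\) as \(\tau\to0\). For \(m\ge2\) and \(1\le q<\infty\), the \(\ell_q\) norm has exponent \(\min\{q,2\}\) [11, Section 1.e]. Polyhedral norms have exponent 1, as one sees by taking \(x\) at a vertex. Set

\[
\bar\rho(\tau)=\rho(\tau)+\tau^2,\qquad \rho_t=\bar\rho(t^{-1/2}),\qquad
\underline F=\log T+T\rho(T^{-1/2}),\qquad \overline F=\sum_{t=1}^T\rho_t .
\]

**Lemma 1.** *(a) If \(0<\tau\le\sigma\), then \(\bar\rho(\sigma)\le14(\sigma/\tau)^2\bar\rho(\tau)\).*

*(b) Let \(\|e\|_*\le1\), and let \(j\) be a subgradient of \(\frac12\|\cdot\|_*^2\) at \(e\). For all \(e'\) and \(t\ge1\),*

\[
\tfrac12\|e'\|_*^2-\tfrac12\|e\|_*^2-j^\top(e'-e)\ \ge\ \frac{\|e'-e\|_*^2}{112\,t\rho_t}-2\rho_t .
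\]

These are variants of standard facts, and Appendix A proves them. Part (a) gives \(\overline F=O(\underline F\log T)\). For exponent \(q<2\), both \(\underline F\) and \(\overline F\) are \(\Theta(T^{1-q/2})\). For exponent 2, both are \(\Theta(\log T)\).

## 3 Lower Bounds

Throughout this section, \(\underline d\le1/4\), \(\delta_+\le1/2\), and algorithms may be randomized.

### 3.1 A Floor on the Goal Violation

Inequality (2) constrains the oracle's error only in the direction of the current price. The oracle below uses its full tolerance in that direction and also moves sideways. The smoothness of the norm determines what the sideways moves cost.

**Theorem 2.** *Let \(m\ge2\). There are \(c>0\) and \(T_0\), depending only on the norm, with the following property. For every \(T\ge T_0\) and every algorithm, some instance with \(\Omega_1=\dots=\Omega_T\) and some deterministic oracle satisfy A1–A3 and give*

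\[
\mathbb E[\mathrm{GoalVio}]+2\varepsilon\,\mathrm{Regret}\ \ge\ c\,\delta\,\underline F .
\]

**Proof.** *The instance.* Fix vectors \(a,u\) with \(\|a\|=1\) and \(\|u\|\le1/4\), to be chosen later. Define

\[
C^\circ=\{p:p^\top a\ge\tfrac12\|p\|_*\},\qquad Q=2\varepsilon a+\delta B,
\]

and let \(C\) be the polar of this closed convex cone. Apply (4) with

\[
Z_t=\{(0,0),(\tfrac12,2\varepsilon a)\},\qquad E=\{sa\pm u:\tfrac34\le s\le\tfrac52\}.
\]

For \(p\in C^\circ\) and \(\zeta\in E\), we have \(p^\top\zeta\ge(\frac38-\frac14)\|p\|_*\ge0\), as (4) requires. On \(C^\circ\), the support function of \(\Psi\) is

\[
h_\Psi(p)=2\varepsilon p^\top a+\delta\|p\|_*\ge\underline d\|p\|_*.
\]

Thus A2(b) holds with \(\tilde y_t=0\). Assumption A2(a) holds because \(2\varepsilon+\frac{15}4\delta\le1\).

For \(|b|\le2\), put \(\varphi(b)=\max\{s:\|sa+bu\|\le1\}\). This function is concave, and hence Lipschitz on \([-1,1]\). It satisfies

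\[
\|\varphi(b)a+bu\|=1,\qquad |\varphi(b)-1|\le|b|/4.
\]

*The oracle.* Let \(\sigma_1,\dots,\sigma_T\) be random signs, independent of the algorithm's randomness. Write \(b_t=\mathbb E[\sigma_t\mid\sigma_1,\dots,\sigma_{t-1}]\) and \(\bar\sigma=\frac1T\sum_t\sigma_t\). Let \(e_t=p_t/\|p_t\|_*\), or a fixed dual unit vector in \(C^\circ\) if \(p_t=0\). The oracle uses

\[
\zeta_t=s_ta+\sigma_tu,\qquad s_t=\frac{1-\sigma_te_t^\top u}{e_t^\top a}\in[\tfrac34,\tfrac52].
\]

This is allowed because \(e_t^\top\zeta_t=1\). The price is chosen before \(\sigma_t\) is revealed, and \(e_t^\top(\varphi(b_t)a+b_tu)\le1\). Therefore

\[
\mathbb E[s_t]=\mathbb E\Big[\frac{1-b_te_t^\top u}{e_t^\top a}\Big]\ge\mathbb E[\varphi(b_t)].\tag{5}
\]

Let \(n\) count the steps whose base point is \((0,0)\). Since \(2\varepsilon a\in\Psi_\delta\), we have \(\mathrm{Regret}\ge\mathbb E[n]/2\).

Choose \(e\) with \(\|e\|_*=1\) and \(e^\top(\varphi(\bar\sigma)a+\bar\sigma u)=1\). Then \(e^\top a\ge(3/4)/(5/4)>1/2\), so \(e\in C^\circ\), and

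\[
\mathrm{GoalVio}\ge e^\top\sum_t\hat y_t-Th_\Psi(e)=(e^\top a)\Big[\delta\Big(\sum_ts_t-T\varphi(\bar\sigma)\Big)-2\varepsilon n\Big].
\]

As \(\mathrm{GoalVio}\ge0\), the bracket is at most \(2\,\mathrm{GoalVio}\). Together with (5), this yields

\[
\mathbb E[\mathrm{GoalVio}]+2\varepsilon\,\mathrm{Regret}\ge\frac\delta2J,\qquad J:=\sum_t\mathbb E[\varphi(b_t)]-T\,\mathbb E[\varphi(\bar\sigma)].\tag{6}
\]

We bound \(J\) for two choices of the vectors and signs.

*Fair signs.* Let \(a,z\) attain \(\rho(1/(8\sqrt T))\), put \(u=2\sqrt Tz\), and take independent fair signs. Then \(b_t=0\). For \(|b|\le1\) and \(\varphi=\varphi(b)\), comparison with \(a+(b/\varphi)u\) gives

\[
\|a+bu\|\le\frac1\varphi+\frac{|b|\,|1-\varphi|}{4\varphi}
=2-\varphi+\frac{(1-\varphi)^2}{\varphi}+\frac{|b|\,|1-\varphi|}{4\varphi}\le2-\varphi+\frac{b^2}6 .
\]

Hence \(J\ge T\,\mathbb E[\|a+\bar\sigma u\|-1]-1/6\).

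The even part of \(b\mapsto\|a+bu\|-1\) is nonnegative and nondecreasing in \(|b|\). Since \(\mathbb E[T\bar\sigma^2]=1\) and \(\mathbb E[T^2\bar\sigma^4]\le3\), the Paley–Zygmund inequality gives \(\mathbb P(|\bar\sigma|\ge1/(2\sqrt T))\ge3/16\). By symmetry and Lemma 1(a),

\[
J\ge\frac3{16}T\rho\Big(\frac1{8\sqrt T}\Big)-\frac16\ge\frac{T\rho(T^{-1/2})}{5000}-1.\tag{7}
\]

*Signs of unknown bias.* Let \(a\) be an extreme point of \(B\), and take \(u\) of norm \(1/4\) not parallel to \(a\). Then \(\varphi(1)+\varphi(-1)<2=2\varphi(0)\). Draw a bias uniformly from \([0,1]\). Given the bias, let the signs independently equal \(+1\) with that probability.

Subtracting an affine function from \(\varphi\) does not change \(J\). Let \(\psi(x)\) be \(\varphi(2x-1)\) minus its chord on \([0,1]\). Then \(\psi\) is concave, vanishes at both endpoints, and has integral \(I>0\). Its trapezoidal sums satisfy

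\[
I-\kappa/k^2\le\frac1k\sum_{i=0}^k\psi(i/k)\le I,\qquad \kappa=\psi'(0+)-\psi'(1-)<\infty.
\]

Indeed, the error on each subinterval is at most \(k^{-2}\) times the drop in slope there.

The number of plus signs among the first \(t-1\) is uniform on \(\{0,\dots,t-1\}\). Given that it equals \(i\), the next sign is positive with probability \((i+1)/(t+1)\). Consequently,

\[
J=\sum_{t=1}^T\frac1t\sum_{i=1}^t\psi\Big(\frac i{t+1}\Big)-\frac T{T+1}\sum_{i=0}^T\psi\Big(\frac iT\Big)
\ge\sum_{t=1}^T\Big(\frac It-\frac{\kappa}{t(t+1)}\Big)\ge I\log T-\kappa.\tag{8}
\]

For large \(T\), the larger of (7) and (8) is \(\Omega(\underline F)\). The left side of (6) is an average over sign sequences, so fixing a suitable sequence makes the oracle deterministic. ∎

### 3.2 The Regret Caused by a Small Violation

**Theorem 3.** *There is an absolute constant \(c>0\) such that the following holds for \(m\ge1\) and \(1\le V+1\le10^{-5}\sqrt T\). If an algorithm has \(\mathbb E[\mathrm{GoalVio}]\le V\) whenever A1–A3 hold, then for some instance and oracle,*

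\[
\mathrm{Regret}\ge\frac{cT}{1+V+\sqrt{\varepsilon T}}.
\]

**Proof.** Choose \(a,e\) with \(\|a\|=\|e\|_*=e^\top a=1\). Let \(Q=\{\underline da\}\), \(C=\{y:e^\top y\le0\}\) and \(E=\{a\}\). All impacts will be multiples of \(a\), which we identify with real numbers. Under (4), GoalVio is the amount by which the total base impact exceeds \(\varepsilon T\).

Define

\[
k=\Big\lceil160(V+1)+\frac{\sqrt{\varepsilon T}}{200}\Big\rceil,\qquad N=2000k^2,\qquad M=\varepsilon T+\frac N2,
\]
\[
L=\Big\lfloor\frac{kT}{4M}\Big\rfloor,\qquad H=T-2N-L,\qquad \gamma=\frac MH.
\]

The hypotheses give \(2N\le T/4\), \(M\le T/2\) and \(kT/(8M)\le L\le T/4\). It follows that \(H\ge T/2\), \(M/T\le\gamma\le1\) and \(\gamma L\le k/2\).

Consider the following two instances, both of which satisfy A1 and A2.

| Type | Base set | Count in instance 0 | Count in instance 1 |
|---|---|---|---|
| high | \(\{(0,0),(1/2,\gamma)\}\) | \(H\) | \(H\) |
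| low | \(\{(0,0),(1/4,\gamma)\}\) | \(L\) | \(L\) |
| idle | \(\{(0,0)\}\) | \(N\) | \(N-k\) |
| refund | \(\{(0,-1/2)\}\) | \(N\) | \(N+k\) |

Call a high or low set *accepted* if its second point is used. Let \(X\in[0,L]\) count the low sets accepted in the first \(\lfloor T/2\rfloor\) steps.

In instance 0, accepting exactly the high sets has base impact \(\varepsilon T\) and reward \(H/2\). The algorithm accepts at most \(H+\mathrm{GoalVio}/\gamma\) sets. In instance 1, accepting every high and low set has base impact at most \(\varepsilon T\). In expectation, at least \(2L/5\) low sets arrive in the first \(\lfloor T/2\rfloor\) steps. Hence

\[
\mathrm{Regret}_0\ge\tfrac14\mathbb E_0[X]-\frac V{2\gamma},\qquad
\mathrm{Regret}_1\ge\tfrac14\big(\tfrac25L-\mathbb E_1[X]\big).
\]

By Lemma 9 in Appendix A, the two laws of the first \(\lfloor T/2\rfloor\) types are within total variation distance \(1/5\). Thus \(\mathbb E_1[X]-\mathbb E_0[X]\le L/5\), and

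\[
\mathrm{Regret}_0+\mathrm{Regret}_1\ge\frac L{20}-\frac{VT}{2M}\ge\frac TM\Big(\frac k{160}-\frac V2\Big)\ge\frac{kT}{320M}.
\]

Since \(M\le41000k^2\) and \(k=O(1+V+\sqrt{\varepsilon T})\), the result follows. ∎

This proof also applies to algorithms that call the oracle many times per step and choose among its answers.

## 4 A Matching Algorithm

### 4.1 Learning the Direction and Magnitude of the Price

By John's theorem, we may choose coordinates in which \(\|y\|\le\|y\|_2\le\sqrt m\|y\|\). Then \(\|p\|_2\le\|p\|_*\).

The algorithm has two parameters: an allowance \(W\in[40,\sqrt T]\) and a tightening \(\theta\in[0,\varepsilon]\). Define

\[
K=\{v\in\Psi_{\delta+\theta}:\|v-v'\|\le1\text{ for all }v'\in Q\},\qquad D=\{e\in C^\circ:\|e\|_*\le1\}.
\]

The set \(K\) is compact and convex, and it contains every \(\tilde y_t\). Set

\[
A=\frac{160T}W,\qquad \lambda(w)=\frac Aw-\frac A{w+W},\qquad
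\alpha_t=\frac W{\sqrt{T(T-t+1)}},\qquad \frac1{\eta_t}=\sum_{i=1}^t\frac\delta{56\,i\rho_i}.
\]

Note that \(W/T\le\alpha_t\le1\) and \(\sum_t\alpha_t\le2W\).

**Algorithm 1** (A Barrier-Based Dual Algorithm for ODMP). Start with \(e_1=0\) and \(w_1=W\). For \(t=1,\dots,T\):

1. Put \(\lambda_t=\lambda(w_t)\). Call the oracle at \(p_t=\lambda_te_t\) and implement its answer \((\hat r_t,\hat y_t)\).
2. Choose \(\hat v_t\in\arg\max_{v\in K}e_t^\top v\), and put \(\Delta_t=\hat y_t-\hat v_t\).
3. Put \(g_t=e_t^\top\Delta_t-\frac\delta2(1+\|e_t\|_*^2)\) and \(w_{t+1}=w_t+\alpha_t-g_t\).
4. Choose a subgradient \(j_t\) of \(\frac12\|\cdot\|_*^2\) at \(e_t\). Let \(e_{t+1}\) be the Euclidean projection of \(e_t+\eta_t(\Delta_t-\delta j_t)\) onto \(D\).

The scalar \(w_t\) records the unspent allowance, and the price rises as it runs out. Step 3 charges the oracle's error through the upper bound \(\frac\delta2(1+\|e\|_*^2)\ge\delta\|e\|_*\). This bound is exact on the dual unit sphere, and it supplies the curvature used in step 4.

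### 4.2 Deterministic Bounds on the Goal Violation

Write \(\ell_t=\max_{(r,y)\in\Omega_t}\{r-p_t^\top y\}+p_t^\top\hat v_t\).

**Lemma 4.** *Under A1–A3, for every arrival order and every \(t\),*

\[
w_t\ge32,\qquad |g_t|\le3,\qquad \ell_t\ge0,\qquad \lambda_tg_t\le\hat r_t+\delta_+-\ell_t\le2 .
\]

**Proof.** Suppose that \(w_t\ge32\), as holds for \(t=1\). Since \(\|\Delta_t\|\le2\), we have \(|g_t|\le3\). Since \(\tilde y_t\in K\), we have \(\ell_t\ge\tilde r_t+p_t^\top(\hat v_t-\tilde y_t)\ge0\). By (2),

\[
\hat r_t-\lambda_tg_t\ge\hat r_t-p_t^\top\hat y_t+p_t^\top\hat v_t+\delta\|p_t\|_*\ge\ell_t-\delta_+ .
\]

It remains to bound \(w_{t+1}\). If \(w_t>40\), then \(w_{t+1}>37\). Otherwise \(w_t\le40\le W\), so \(\lambda_t\ge A/(2w_t)\ge A/80\). Then \(g_t\le160/A\le\alpha_t\), and \(w_{t+1}\ge w_t\). ∎

**Theorem 5.** *Under A1–A3, for every arrival order, Algorithm 1 satisfies*

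\[
\mathrm{GoalVio}\le\big(3W+4000\,m\overline F/\delta-\theta T\big)_+ .
\]

**Proof.** Define \(G_t(e)=e^\top\Delta_t-\frac\delta2(1+\|e\|_*^2)\), so that \(g_t=G_t(e_t)\). Put \(u_t=\Delta_t-\delta j_t\). As \(\|j_t\|=\|e_t\|_*\le1\), we have \(\|u_t\|_2^2\le9m\).

Fix \(e\in D\). Lemma 1(b) and the nonexpansiveness of projection give

\[
G_t(e)-g_t\le u_t^\top(e-e_t)-\frac{\delta\|e-e_t\|_2^2}{112\,t\rho_t}+2\delta\rho_t,
\]
\[
u_t^\top(e-e_t)\le\frac{\|e-e_t\|_2^2-\|e-e_{t+1}\|_2^2}{2\eta_t}+\frac{9m\eta_t}2 .
\]

With \(1/\eta_0=0\), we have \(\frac12(1/\eta_t-1/\eta_{t-1})=\delta/(112\,t\rho_t)\). The squared distances therefore contribute at most zero to the sum over \(t\). Lemma 1(a) gives \(i\rho_i\le14\,t\rho_t\) for \(i\le t\), so \(\eta_t\le784\rho_t/\delta\). Consequently,

\[
e^\top\sum_t\Delta_t-\delta T\le\sum_tG_t(e)\le\sum_tg_t+4000\,m\overline F/\delta .
\]

By Lemma 4, \(\sum_tg_t=W+\sum_t\alpha_t-w_{T+1}\le3W\). Maximizing over \(e\in D\) yields

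\[
\mathrm{dist}\Big(\sum_t\Delta_t,\ C\Big)\le\delta T+3W+4000\,m\overline F/\delta.
\]

Finally, \(\sum_t\hat v_t+C+(\delta+\theta)TB\subseteq T\Psi\), which proves the claim. ∎

### 4.3 Reward under the Uniform Random Permutation Model

**Theorem 6.** *Under A1–A3, Algorithm 1 satisfies*

\[
\mathrm{Regret}\le200\,m^{3/2}\,T/W+\theta T/\varepsilon .
\]

**Proof.** Fix a solution \((\bar r_i,\bar y_i)_{i\le T}\) attaining \(z(\delta+\theta)\), indexed before the sets are permuted. Let \((\mu,\bar y)\) be its average and put \(\xi_i=\bar y_i-\bar y\). Then \(\bar y\in K\) and \(\|\xi_i\|_2\le2\sqrt m\). If set \(i\) arrives at step \(t\), the definition of \(\ell_t\) and Lemma 4 give

\[
\ell_t\ge(\bar r_i-p_t^\top\xi_i)_+.
\]

Let \(\mathbb E_t\) denote expectation given the history before step \(t\). The next set is uniform among the \(n=T-t+1\) remaining ones. Apply Lemma 8 in Appendix A to these sets, with \(\beta=\alpha_t/2\) and \(G=2\sqrt m\). Since \(\|p_t\|_2\le\lambda_t\),

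\[
\mathbb E_t[\ell_t]\ge\mu-\frac{\lambda_t\alpha_t}2-\omega_t,\qquad \omega_t\ge0,\qquad
\mathbb E[\omega_t]\le\frac1{\sqrt n}+\frac{12m^{3/2}}W\sqrt{\frac Tn}.\tag{9}
\]

Consider the potential \(\Phi(w)=A\log(1+W/w)\ge0\). It satisfies \(\Phi'(w)=-\lambda(w)\) and \(\Phi''(w)\le2\lambda(w)/w\). The ratio \(\lambda(w)/w=AW/(w^2(w+W))\) is decreasing. For \(w\ge32\), it grows by a factor at most \((32/29)^3<2\) when \(w\) decreases by 3. Hence

\[
\Phi(w+s)\le\Phi(w)-\lambda(w)s+2\lambda(w)s^2/w\qquad(w\ge32,\ s\ge-3).\tag{10}
\]

Fix \(t\), and drop the subscript from \(w_t,\lambda_t,\alpha_t\). The increment \(s=\alpha-g_t\) lies in \([-3,4]\), and its negative part satisfies \(\lambda s_-\le2\). We scale down its positive part by setting

\[
s'=\min\Big\{1,\frac{3+\lambda\alpha}{\lambda\mathbb E_t[s_+]}\Big\}\,s_+-s_-,
\]

where the minimum is 1 if the denominator vanishes. Then \(-3\le s'\le s\), and

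\[
\lambda\mathbb E_t|s'|\le5+\lambda\alpha,\qquad \lambda\mathbb E_t[s']\ge\min\{\lambda\mathbb E_t[s],\,1+\lambda\alpha\}.
\]

By Lemma 4 and (9),

\[
\lambda\mathbb E_t[s]\ge\frac{\lambda\alpha}2+\mu-\omega_t-\delta_+-\mathbb E_t[\hat r_t].\tag{11}
\]

The right side is at most \(1+\lambda\alpha\), so (11) also holds with \(s'\) in place of \(s\).

For the quadratic term in (10), use \(|s'|\le4\), \(w\ge32\), \(1/w\le1/W+\lambda/A\) and \(A\alpha\ge160\):

\[
\frac{2\lambda\mathbb E_t[s'^2]}w\le\frac{40+8\lambda\alpha}w\le\frac{40}W+\frac{\lambda\alpha}2.\tag{12}
\]

Since \(\Phi\) is decreasing, \(\Phi(w_{t+1})\le\Phi(w+s')\). When we combine (10)–(12), the terms \(\lambda\alpha/2\) cancel and leave

\[
\mathbb E_t[\hat r_t]\ge\mu-\delta_+-\omega_t-\frac{40}W+\mathbb E_t[\Phi(w_{t+1})]-\Phi(w_t).
\]

Summing over \(t\), with \(\Phi(w_1)=A\log2\), gives

\[
\mathbb E[\mathrm{Reward}]\ge z(\delta+\theta)-\delta_+T-2\sqrt T-(24m^{3/2}+40+160\log2)\frac TW.
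\]

The result follows from \(\sqrt T\le T/W\) and (3). ∎

### 4.4 The Optimal Tradeoff

Let \(R^*(V)\) be the infimum of the worst-case regret over algorithms that always have \(\mathrm{GoalVio}\le V\) under A1–A3. The next result holds equally if this bound is required only in expectation.

**Corollary 7.** *Fix \(m\ge2\), a norm of exponent \(q\in[1,2]\), and \(\underline d\le1/4\). Let \(F=T^{1-q/2}\) if \(q<2\), and \(F=\log T\) if \(q=2\). There are positive constants \(c_1,c_2,T_0\) such that the following hold uniformly for \(T\ge T_0\), \(\delta_+\le1/2\), \(\underline d/2\le\delta\le\underline d\) and \(V\ge0\).*

*(a) If \(V+\varepsilon T\le c_1F\), then no algorithm guarantees violation at most \(V\).*

*(b) If \(c_2F\le V\le c_1\sqrt T\), then \(R^*(V)=\Theta\big(T/(V+\sqrt{\varepsilon T})\big)\).*

*(c) If \(V\le c_1F\) and \(\varepsilon T\ge c_2F\), then \(R^*(V)=\Theta\big(\sqrt{T/\varepsilon}+F/\varepsilon\big)\).*

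*(d) If \(V\ge c_2\sqrt T\), then \(R^*(V)\le O(\sqrt T)\).*

**Proof.** Both \(\underline F\) and \(F':=4000\,m\overline F/\delta\) are \(\Theta(F)\). Take \(c_1\) small and \(c_2\) large. Part (a) follows from Theorem 2, since \(\mathrm{Regret}\le T\).

The lower bound in (b) is Theorem 3. In (c), Theorem 2 gives \(\Omega(F/\varepsilon)\). If \(V\le\sqrt{\varepsilon T}\), Theorem 3 also gives \(\Omega(\sqrt{T/\varepsilon})\). Otherwise \(F\ge\sqrt{\varepsilon T}\), so \(F/\varepsilon\ge\sqrt{T/\varepsilon}\) already.

For the upper bounds, apply Theorems 5 and 6 with the following parameters.

| Case | \(W\) | \(\theta T\) |
|---|---|---|
| (b), \(V\ge\sqrt{\varepsilon T}\) | \(V/6\) | \(0\) |
| (b), \(V<\sqrt{\varepsilon T}\) | \(\sqrt{\varepsilon T}\) | \(3W\) |
| (c) | \(\sqrt{\varepsilon T}\) | \(3W+F'\) |
| (d) | \(\sqrt T\) | \(0\) |

In each row, \(40\le W\le\sqrt T\), \(\theta\le\varepsilon\) and \(3W+F'-\theta T\le V\). When \(W=\sqrt{\varepsilon T}\), both \(T/W\) and \(W/\varepsilon\) equal \(\sqrt{T/\varepsilon}\), which gives the stated orders. ∎

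Part (d) uses only \(\overline F=O(\sqrt T)\), so it holds for every norm.

## 5 Conclusions

The square-root guarantees for ODMP remain attainable when the oracle's tolerance uses up the entire feasibility slack. How much further the violation can be reduced depends on the norm. It can be made logarithmic in the Euclidean norm, whereas the order \(\sqrt T\) is optimal in every polyhedral norm with \(m\ge2\).

We have not optimized the dependence on \(m\) and \(\underline d\), and a logarithmic gap remains for norms without an exponent. Theorem 2 relies on there being one oracle call per step. It would be interesting to know how much a second call lowers the floor, and whether the optimal tradeoff is attainable without knowing \(T\) and \(\delta\).

## A Auxiliary Lemmas

**Proof of Lemma 1.** (a) If \(\sigma\ge1/2\), then \(\bar\rho(\sigma)\le3\sigma^2\), and the claim follows from \(\bar\rho(\tau)\ge\tau^2\).

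Otherwise, take \(\|x\|=1\), \(\|z\|\le\sigma\) and \(n=\lceil2\sigma/\tau\rceil\le3\sigma/\tau\). With \(x_i=x+iz/n\),

\[
\|x+z\|+\|x-z\|-2=\sum_{|i|<n}(n-|i|)\big(\|x_{i+1}\|+\|x_{i-1}\|-2\|x_i\|\big).
\]

Here \(\frac12\le\|x_i\|\le\frac32\) and \(\|z/n\|\le\tau/2\), so each second difference is at most \(3\rho(\tau)\). The weights sum to \(n^2\). Thus \(2\rho(\sigma)\le27(\sigma/\tau)^2\rho(\tau)\), which implies (a).

(b) For \(\|x\|=1\), the inequality \(\big|\|x\pm z\|-1\big|\le\|z\|\) and part (a) give

\[
\tfrac12\|x+z\|^2+\tfrac12\|x-z\|^2-\|x\|^2\le2\rho(\|z\|)+\|z\|^2\le2\rho_t+28\,t\rho_t\|z\|^2.
\]

By scaling and continuity, the bound between the outer terms holds for all \(\|x\|\le1\). Apply it with \(x=j\). Since \(e\) is a subgradient of \(\frac12\|\cdot\|^2\) at \(j\), we have \(\frac12\|j-z\|^2\ge\frac12\|j\|^2-e^\top z\). Hence

\[
\tfrac12\|j+z\|^2\le\tfrac12\|j\|^2+e^\top z+2\rho_t+28\,t\rho_t\|z\|^2.
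\]

Fenchel's inequality and its equality case give \(\frac12\|e'\|_*^2\ge e'^\top(j+z)-\frac12\|j+z\|^2\) and \(\frac12\|e\|_*^2=e^\top j-\frac12\|j\|^2\). The left side of (b) is therefore at least \((e'-e)^\top z-28\,t\rho_t\|z\|^2-2\rho_t\). Maximizing over \(z\) completes the proof. ∎

**Lemma 8.** *Let \(r_1,\dots,r_T\in[0,1]\) have mean \(\mu\), and let \(\xi_1,\dots,\xi_T\in\mathbb R^m\) have mean zero and satisfy \(\|\xi_i\|_2\le G\). Let \(S\) be a uniformly random \(n\)-subset of the indices, and let \(\beta>0\). There is \(\omega=\omega(S)\ge0\) with \(\mathbb E[\omega]\le n^{-1/2}+3mG/(n\beta)\) such that*

\[
\frac1n\sum_{i\in S}(r_i-p^\top\xi_i)_+\ge\mu-\beta\|p\|_2-\omega\qquad\text{for all }p\in\mathbb R^m.
\]

**Proof.** Rescale so that \(G=1\). By projecting \(p\), we may work in the span of the \(\xi_i\), where \(\Sigma=\frac nT\sum_{i\le T}\xi_i\xi_i^\top\) is invertible. Define

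\[
\chi_1=\Big\|\Sigma^{-1/2}\sum_{i\in S}\xi_i\Big\|_2,\qquad
\chi_2=\Big\|\Sigma^{-1/2}\Big(\sum_{i\in S}\xi_i\xi_i^\top-\Sigma\Big)\Big\|_F,
\]
\[
\omega=\Big|\mu-\frac1n\sum_{i\in S}r_i\Big|+\frac{\chi_1^2+2\chi_1\chi_2}{n\beta}.
\]

A sum sampled without replacement has no larger variance than one sampled with replacement. Thus \(\mathbb E[\chi_1^2]\) and \(\mathbb E[\chi_2^2]\) are both at most \(\frac nT\sum_i\xi_i^\top\Sigma^{-1}\xi_i\le m\). The Cauchy–Schwarz inequality now gives the bound on \(\mathbb E[\omega]\).

The claimed inequality is trivial if \(\omega\ge1\). Otherwise \(\eta:=\chi_1^2/(n\beta)<1\) and \(\chi_1\chi_2<n\beta/2\). Put \(x_i=p^\top\xi_i\), \(X=\sum_{i\in S}|x_i|\) and \(\sigma=\|\Sigma^{1/2}p\|_2\). Then

\[
\sigma^2-\sigma\chi_2\|p\|_2\le\sum_{i\in S}x_i^2\le\|p\|_2X,
\]

so \(\sigma\le\chi_2\|p\|_2+\sqrt{\|p\|_2X}\). By the arithmetic–geometric mean inequality,

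\[
\sum_{i\in S}x_i\le\chi_1\sigma\le\chi_1\chi_2\|p\|_2+\sqrt{\eta X\cdot n\beta\|p\|_2}\le\frac\eta2X+n\beta\|p\|_2.\tag{13}
\]

For \(r\in[0,1]\), checking \(x\le0\) and \(x>0\) separately shows that

\[
(r-x)_+\ge r-\eta-\Big(1-\frac\eta2\Big)x+\frac\eta2|x|.
\]

Summing over \(S\) and using (13) gives \(\sum_{i\in S}(r_i-x_i)_+\ge\sum_{i\in S}r_i-n\eta-n\beta\|p\|_2\), as required. ∎

**Lemma 9.** *For the two instances in the proof of Theorem 3, the laws of the first \(\lfloor T/2\rfloor\) types are within total variation distance \(1/5\).*

**Proof.** Under instance 0, let \(U\) and \(U'\) count the idle and refund sets that have not arrived after \(\lfloor T/2\rfloor\) steps. Both are hypergeometric, with common mean \(\nu\ge N/2=1000k^2\) and variance at most \(\nu\).

Write \((x)_k=x(x-1)\cdots(x-k+1)\). The likelihood ratio of instance 1 to instance 0 on the observed sequence is

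\[
\mathcal L=\frac{(U)_k}{(N)_k}\cdot\frac{(N+k)_k}{(U'+k)_k}\ \ge\ \prod_{i=1}^k\frac{U-k+i}{U'+i}\ \ge\ 1-\frac{k(U'-U+k)_+}{U'+1}.
\]

If \(U\ge k\), the last step is Bernoulli's inequality. If \(U<k\), the product is zero and the right side is nonpositive.

The total variation distance equals \(\mathbb E_0[(1-\mathcal L)_+]\). Chebyshev's inequality gives \(\mathbb P_0(U'<\nu/2)\le4/\nu\), and we have \(\mathbb E_0|U-U'|\le2\sqrt\nu\). The distance is therefore at most

\[
\frac4\nu+\frac{2k}\nu\big(2\sqrt\nu+k\big)\le\frac6{1000}+\frac4{\sqrt{1000}}<\frac15.\qquad∎
\]
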